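# On the pseudoconvexity of sums of ratios between quadratic functions and powers of affine functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carosi and Martein characterized the pseudoconvexity of a quadratic function divided by the square of an affine one. We treat sums of any number of ratios $q_i/\ell_i^{p_i}$, with $q_i$ quadratic, $\ell_i$ affine and $p_i$ real, on the set where all the $\ell_i$ are positive. If the sum is not a function of the $\ell_i$ alone, its pseudoconvexity is equivalent to its quasiconvexity, and to the solvability of an explicit family of linear matrix inequalities, each in one unknown. For a single ratio we obtain a closed-form characterization for every real exponent. For rational data we give a polynomial-time test which covers, in particular, sums of a fixed number of ratios $q_i/\ell_i^2$ and single ratios with a cubic numerator. With a quartic numerator the problem is NP-hard.

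**KeyWords** Pseudoconvexity, quasiconvexity, pseudolinearity, multi-ratio fractional programming.

**Mathematics Subject Classification** 90C32, 26B25, 90C60

## 1 Introduction

Every critical point of a pseudoconvex function is a global minimum, so it is valuable to recognize this property in a fractional program. Since addition does not preserve it, the known characterizations have been obtained class by class. They concern a quadratic function divided by an affine function [3], by its square [7] or by its cube [8], the sum of two linear fractional functions [5], and, on the nonnegative orthant, the sum of a linear function and an affine function divided by a power of another one [6]. An account is given in [4].

The closest work is that of Carosi and Martein [7]. Their method is the Charnes-Cooper transformation, which turns the ratio into a quadratic function because there is one denominator and its exponent is two.

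We remove both restrictions, keeping as domain the whole set where the affine functions are positive. Our starting point is that, along a line, the first and second derivatives of a sum of such ratios are both quadratic in the components of the point and of the direction which the denominators do not involve. Finsler's lemma then gives one multiplier which serves for all values of these components. By contrast, in the augmented Hessian criteria of [2] the multiplier depends on the whole point. To our knowledge the resulting criterion is new.

Section 2 fixes the setting and section 3 studies the multipliers. Section 4 contains the main result, for sums which are not functions of the affine terms alone, and solves the single ratio for every real exponent. In section 5 we derive a polynomial-time test and show where the problem becomes NP-hard, using results of Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] on polynomials. Section 6 gives canonical forms for two special classes, and section 7 deals with pseudolinearity.

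## 2 Statement of the problem

By a quadratic function we mean a polynomial of degree at most two. Let $q_1,\dots,q_r$ be quadratic, let $\ell_i(x)=b_i^Tx+b_{i0}$ with $b_i\neq0$, and let $p_i\in\mathbb R$. Consider

$$f(x)=\sum_{i=1}^r\frac{q_i(x)}{\ell_i(x)^{p_i}},\qquad x\in S=\{x\in\mathbb R^n:\ \ell_1(x)>0,\dots,\ell_r(x)>0\}\ne\emptyset. \tag{1}$$

Let $k$ be the rank of $b_1,\dots,b_r$ and let $m=n-k$. Take $k$ of the $\ell_i$ with independent gradients as coordinates $t\in\mathbb R^k$, and complete them to affine coordinates $(t,y)$. Then $S=\Omega\times\mathbb R^m$ with $\Omega$ open and convex, and

$$f(t,y)=\tfrac12y^TA(t)y+a(t)^Ty+c(t), \tag{2}$$

with $A(t)$ symmetric.

From now on $f$ may be **any** function of the form (2) with coefficients of class $C^2$ on an open convex set $\Omega$. We call $f$ *degenerate* if it does not depend on $y$. For (1), this means that $f$ is a function of $\ell_1,\dots,\ell_r$ alone.

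A differentiable function $h$ on an open convex set is *pseudoconvex* if $\nabla h(x)^T(\bar x-x)\ge0$ implies $h(\bar x)\ge h(x)$. It is *pseudolinear* if $h$ and $-h$ are pseudoconvex, and *quasiconvex* if its lower level sets are convex. We use the following known results.

**Theorem 2.1** *Let $h$ be differentiable on an open convex set.*

*i) [9] $h$ is pseudoconvex if and only if it is quasiconvex and each of its critical points is a global minimum.*

*ii) [10] $h$ is pseudoconvex if and only if $\nabla h(x)^T(\bar x-x)\ge0$ implies $\nabla h(\bar x)^T(\bar x-x)\ge0$.*

**Theorem 2.2** [1] *i) A quasiconvex polynomial of odd degree on $\mathbb R^m$ is a polynomial in one linear form.*

*ii) It is NP-hard to decide whether a quartic form with rational coefficients is convex.*

We use these notations:

- $C\succeq0$ means that the symmetric matrix $C$ is positive semidefinite;
- given $t\in\Omega$ and $\tau\in\mathbb R^k$, the symbols $g'$, $g''$ denote the derivatives of $s\mapsto g(t+s\tau)$ at $s=0$;
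- $M=\begin{pmatrix}A&a\\a^T&2c\end{pmatrix}$ and $N=\begin{pmatrix}A\\a^T\end{pmatrix}$;
- $\varphi(s)=f(t+s\tau,y+sv)$ is the restriction of $f$ to a line.

For $z\in\mathbb R^{m+1}$ and $v\in\mathbb R^m$ define the quadratic forms

$$F_1(z,v)=\tfrac12z^TM'z+z^TNv,\qquad F_2(z,v)=\tfrac12z^TM''z+2z^TN'v+v^TAv.$$

For $z=(y,1)$ we have $\varphi'(0)=F_1(z,v)$ and $\varphi''(0)=F_2(z,v)$. The matrix of $F_2+2\sigma F_1$ is

$$L(t,\tau,\sigma)=\begin{pmatrix}\frac12M''+\sigma M'&N'+\sigma N\\(N'+\sigma N)^T&A\end{pmatrix}. \tag{3}$$

We call $\sigma\in\mathbb R$ a *multiplier at* $(t,\tau)$ if $L(t,\tau,\sigma)\succeq0$. By homogeneity and continuity, this is equivalent to

$$\varphi''(0)+2\sigma\varphi'(0)\ge0\qquad\text{for all }y,v\in\mathbb R^m. \tag{4}$$

**Remark 2.1** If $f$ is quasiconvex, then $\varphi$ has no strict local maximum, so $\varphi'(0)=0$ implies $\varphi''(0)\ge0$. Moreover $A(t)\succeq0$, since otherwise $f$ restricts to a strictly concave parabola on a whole line.

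## 3 Multipliers of a function which is quadratic in a group of variables

We first show that a direction of constancy at one point is a direction of constancy everywhere.

**Lemma 3.1** *Let $h$ be continuous and quasiconvex on $S$, and polynomial in $y$ for each $t$. If $h$ is constant on one line with direction $e=(0,u)$, then it is constant on every line of $S$ with this direction.*

**Proof.** Let $h$ be constant on $x^0+\mathbb Re$, and let $x\in S$, $s\in\mathbb R$. The points $(1-\varepsilon)x+\varepsilon(x^0+\varepsilon^{-1}se)$ tend to $x+se$ as $\varepsilon\downarrow0$. Hence $h(x+se)\le\max\{h(x),h(x^0)\}$. A nonconstant polynomial in $s$ which is bounded above tends to $-\infty$ in both directions, so it is not quasiconvex. ∎

**Corollary 3.1** *Let $W$ be positive and continuous on $\Omega$, and let $P(t,y)$ be a polynomial of odd degree in $y$. If $WP$ is quasiconvex on $S$, then $P$ is a polynomial in $t$ and one linear form $\xi^Ty$.*

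**Proof.** Choose $t^0\in\Omega$ at which $P(t^0,\cdot)$ has full degree. By Theorem 2.2, $P(t^0,\cdot)$ depends on one linear form $\xi^Ty$. Apply Lemma 3.1 to every $u\in\xi^\perp$. ∎

The next lemma produces a multiplier. The last part of its proof is the classical argument for the non-strict Finsler lemma (see [11]).

**Lemma 3.2** *If $f$ is nondegenerate and quasiconvex, then a multiplier exists at every $(t,\tau)$.*

**Proof.** By Lemma 3.1, $f(t,\cdot)$ is not constant, that is, $N(t)\ne0$. Choosing $z,v$ with $z^TNv\neq0$ and rescaling $v$, we see that $F_1$ is indefinite. We claim that

$$F_1(\omega)=0\ \Longrightarrow\ F_2(\omega)\ge0\qquad\text{for all }\omega=(z,v). \tag{5}$$

Outside the hyperplane $Z=\{z_{m+1}=0\}$ this follows from Remark 2.1 and homogeneity.

Suppose that $\omega\in Z$ violates (5), and let $B$ be an open ball centered at $\omega$ on which $F_2<0$. Then $F_1$ has no zero in $B\setminus Z$, so it has constant sign on each of the two half-balls. These signs are opposite, because an indefinite form has no local extremum. Hence $F_1$ vanishes on $B\cap Z$, and therefore on $Z$. Since

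$$F_1((y,0),v)=\tfrac12y^TA'y+y^TAv,$$

we get $A(t)=0$. Each nonnegative function $y^TA(\cdot)y$ thus has a minimum at $t$, so $A'=0$ and $A''\succeq0$. But then $F_2((y,0),v)=\frac12y^TA''y\ge0$ on $Z$, a contradiction. This proves (5).

Now let $F_1(\omega_+)>0>F_1(\omega_-)$. The equation $F_1(\omega_++s\omega_-)=0$ has roots $s_1<0<s_2$, with $s_1s_2=F_1(\omega_+)/F_1(\omega_-)$. By (5),

$$0\le s_2F_2(\omega_++s_1\omega_-)-s_1F_2(\omega_++s_2\omega_-)=(s_2-s_1)\big(F_2(\omega_+)-s_1s_2F_2(\omega_-)\big).$$

Thus $F_2(\omega_+)/F_1(\omega_+)\ge F_2(\omega_-)/F_1(\omega_-)$. Choose $-2\sigma$ between the supremum of the right-hand quotients and the infimum of the left-hand ones. Then $F_2+2\sigma F_1\ge0$ everywhere. ∎

The existence of multipliers strongly restricts $A$ and $a$.

**Lemma 3.3** *Assume that a multiplier exists at every $(t,\tau)$. For $u\in\mathbb R^m$ set $g=u^TAu$ and $h=a^Tu$. Then one of the following conditions holds:*

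*i) $g>0$ on $\Omega$, the function $\rho=g^{-1/2}$ is concave, and every multiplier satisfies*

$$\Big(\sigma-\frac{\rho'}{\rho}\Big)^2\le-\frac{\rho''}{\rho}; \tag{6}$$

*ii) $g\equiv0$, $h=1/\lambda$ with $\lambda$ affine and without zeros in $\Omega$, and the only multiplier is $\sigma=\lambda'/\lambda$;*

*iii) $g\equiv h\equiv0$.*

*In particular, if $f$ is nondegenerate, then i) or ii) holds for some $u$, and $N(t)\ne0$ for every $t\in\Omega$.*

**Proof.** Since $A$ is a diagonal block of $L$, we have $g\ge0$. For $y=\xi u$ and $v=\eta u$, the left side of (4) is

$$\begin{aligned}&\big[(\tfrac12g''+\sigma g')\xi^2+2(g'+\sigma g)\xi\eta+g\eta^2\big]\\&\quad+\big[(h''+2\sigma h')\xi+2(h'+\sigma h)\eta\big]+\big[c''+2\sigma c'\big].\end{aligned} \tag{7}$$

The first bracket must be a nonnegative form. Where $g>0$, this is equivalent to (6), because its determinant is

$$g(\tfrac12g''+\sigma g')-(g'+\sigma g)^2=g^2\Big(-\frac{\rho''}{\rho}-\Big(\sigma-\frac{\rho'}{\rho}\Big)^2\Big).$$

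So $\rho$ is concave on every segment contained in $\{g>0\}$. Suppose that $g$ is positive at one point and zero at another, and follow the segment joining them up to the first zero. Then $\rho$ is concave on a bounded interval and tends to $+\infty$ at its end, which is impossible. Hence either i) holds or $g\equiv0$.

If $g\equiv0$, the second bracket must vanish:

$$h'+\sigma h=0,\qquad h''+2\sigma h'=0. \tag{8}$$

Where $h\neq0$, the function $\lambda=1/h$ therefore satisfies $\sigma=\lambda'/\lambda$ and $\lambda''=(2h'^2-hh'')/h^3=0$. An affine function is bounded on bounded intervals, so, as before, $h$ vanishes either nowhere or everywhere. This gives ii) or iii). ∎

## 4 Pseudoconvexity of the function $f$

We can now prove the main result.

**Theorem 4.1** *Let $f$ be a nondegenerate function of the form (2), for instance a sum (1) which is not a function of $\ell_1,\dots,\ell_r$ alone. The following conditions are equivalent:*

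*i) $f$ is pseudoconvex on $S$;*

*ii) $f$ is quasiconvex on $S$;*

*iii) for every $t\in\Omega$ and $\tau\in\mathbb R^k$ there exists $\sigma\in\mathbb R$ such that $L(t,\tau,\sigma)\succeq0$.*

**Proof.** Theorem 2.1 gives i) ⇒ ii), and Lemma 3.2 gives ii) ⇒ iii).

Assume iii). We first show that, for fixed $\tau$, the multipliers are locally bounded in $t$. Let $t^0\in\Omega$. By Lemma 3.3, $N(t^0)\ne0$, so there are $\omega_\pm$ with $F_1(\omega_+)>0>F_1(\omega_-)$ at $t^0$. These inequalities persist near $t^0$, and there every multiplier satisfies

$$-\frac{F_2(\omega_+)}{F_1(\omega_+)}\le2\sigma\le-\frac{F_2(\omega_-)}{F_1(\omega_-)}.$$

Both bounds are continuous in $t$, which proves local boundedness.

Let $\varphi(s)$, $0\le s\le1$, be the restriction of $f$ to a segment of $S$, with $\varphi'(0)\ge0$. By compactness and (4), there is a constant $K$ such that $\varphi''\ge-K|\varphi'|$ on $[0,1]$.

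Suppose that $\varphi'(s_1)<0$, and let $s_0$ be the last zero of $\varphi'$ in $[0,s_1]$. On $[s_0,s_1]$ we have $\varphi''\ge K\varphi'$, so $e^{-Ks}\varphi'(s)$ is nondecreasing. This gives $\varphi'(s_1)\ge0$, a contradiction. Hence $\varphi'\ge0$ on $[0,1]$, and $\varphi(1)\ge\varphi(0)$. ∎

The function $(t-1)^3$, $t>0$, shows that nondegeneracy is needed. The function $y^3$ shows that degree two in $y$ cannot be replaced by degree three. Both are quasiconvex and not pseudoconvex.

**Remark 4.1** If $\sigma$ is a multiplier at $(t,\tau)$, then $\kappa\sigma$ is one at $(t,\kappa\tau)$. For $\kappa\neq0$ this follows from (4), and for $\kappa=0$ from $A\succeq0$. So for $k=1$ it suffices to check one nonzero $\tau$ at each $t$.

**Remark 4.2** A Charnes-Cooper transformation with positive affine denominator $\lambda(t)$ maps a line onto a line traversed with velocity proportional to $\lambda^{-2}$. The transformed function is therefore convex exactly when $(\lambda^2\varphi')'\ge0$ along all lines, that is, when $\lambda'/\lambda$ is always a multiplier. Example 5.1 shows that these special multipliers are not enough.

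For a single ratio, condition iii) can be solved for every exponent.

**Theorem 4.2** *Let $\ell$ be a nonconstant affine function, and let $q$ be a quadratic function which is not a function of $\ell$ alone. Consider the conditions*

*(C) $q$ is convex on $\mathbb R^n$;*

*(H) $q\ge0$ on the hyperplane $\{\ell=0\}$.*

*Then $q/\ell^p$ is pseudoconvex (equivalently, quasiconvex) on $\{\ell>0\}$ if and only if one of the following holds:*

*i) $p=0$ and (C) holds;*

*ii) $0<p<2$, $p\ne1$, and both (C) and (H) hold;*

*iii) $p=1$ and at least one of (C), (H) holds;*

*iv) $p=2$ and (H) holds.*

**Proof.** Take $t=\ell$. Each of (C), (H) and pseudoconvexity implies that $q$ is convex in $y$, so we may assume this. After diagonalizing in $y$ and completing squares, we have affine coordinates $(t,u,w)$ in which

$$q=\tfrac12\|u\|^2+(\alpha+t\beta)^Tw+c_0+c_1t+c_2t^2.$$

One of the groups $u,w$ may be absent. In these coordinates,

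$$\text{(C)}\iff\beta=0,\ c_2\ge0,\qquad\qquad\text{(H)}\iff\alpha=0,\ c_0\ge0.$$

By Remark 4.1 we may take $\tau=t$, so that $(t^e)'=et^e$ and $(t^e)''=e(e-1)t^e$. Put $\theta=2\sigma-p$. As in (7), the left side of (4) is the sum of a quadratic form for each $u_i$, a linear form for each $w_j$, and a constant. These terms involve separate variables. Hence $\sigma$ is a multiplier if and only if the following three requirements are met.

a) If $u$ is present, (6) holds with $\rho=t^{p/2}$, that is,

$$\theta^2\le p(2-p). \tag{9}$$

b) Each $h_j=t^{-p}(\alpha_j+\beta_jt)$ satisfies (8).

c) The constant term is nonnegative, that is,

$$p(1-\theta)c_0+(1-p)\theta c_1t+(2-p)(1+\theta)c_2t^2\ge0. \tag{10}$$

By Theorem 4.1, we must decide when they can be met for every $t>0$. We distinguish two cases.

*Case 1: $\alpha=\beta=0$.* By nondegeneracy $u$ is present, so (9) requires $0\le p\le2$.

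If $p=0$ or $p=2$, then $\theta=0$, and (10) becomes $c_2\ge0$ or $c_0\ge0$ respectively.

If $p=1$, we need $(1-\theta)c_0+(1+\theta)c_2t^2\ge0$ for some $\theta\in[-1,1]$. This is possible exactly when $c_0\ge0$ or $c_2\ge0$.

For the other values of $p$, (9) gives $1\pm\theta\ge1-\sqrt{p(2-p)}>0$. Letting $t\to0$ and $t\to\infty$ in (10) forces $c_0\ge0$ and $c_2\ge0$. Conversely, under these two inequalities $\theta=0$ satisfies (9) and (10). The theorem holds in this case.

*Case 2: $(\alpha,\beta)\ne(0,0)$.* Suppose that multipliers exist. Whenever $h_j\not\equiv0$, Lemma 3.3 gives $t^p=(\alpha_j+\beta_jt)\lambda_j(t)$ with $\lambda_j$ affine. Thus $p\in\{0,1,2\}$, both factors are monomials, and $\sigma=\deg\lambda_j$ for all such $j$. Only four possibilities remain:

| $p$ | $\sigma$ | $\theta$ | restriction | (10) becomes |
|---|---|---|---|---|
| 0 | 0 | 0 | $\beta=0$ | $c_2\ge0$ |
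| 1 | 1 | 1 | $\beta=0$ | $c_2\ge0$ |
| 1 | 0 | −1 | $\alpha=0$ | $c_0\ge0$ |
| 2 | 1 | 0 | $\alpha=0$ | $c_0\ge0$ |

Conversely, in each row (9) holds, and so does (8), since $h_j$ is a multiple of $t^{-\sigma}$. Hence the ratio is pseudoconvex exactly when $p\in\{0,1\}$ and (C) holds, or $p\in\{1,2\}$ and (H) holds. Since (C) and (H) cannot both hold in Case 2, this is the assertion. ∎

**Remark 4.3** The excluded case $q=c_0+c_1\ell+c_2\ell^2$ is elementary. The derivative of $f$ with respect to $t=\ell$ has the sign of

$$R(t)=-pc_0+(1-p)c_1t+(2-p)c_2t^2.$$

A differentiable function of one variable is pseudoconvex exactly when all its critical points are global minima, and a double root of $R$ gives no change of sign. Hence $f$ is pseudoconvex if and only if $R\equiv0$ or $dR/dt>0$ at every positive root of $R$.

**Remark 4.4** Suppose that $\ell(0)\neq0$, as in [7]. The matrix $Q$ of [7, (2)] satisfies $x^TQx=q(x)$ on $\{\ell=0\}$, so (H) is equivalent to $Q\succeq0$. This is the condition which the four alternatives of [7, Theorem 4.3] express in terms of the coefficients. That theorem thus corresponds to iv) above. The exponents $1$ and $3$ are those of [3] and [8].

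## 5 An algorithm to test for pseudoconvexity

In this section the data, including the exponents, are rational, and

$$f=WP,\qquad W=\ell_1^{-p_1}\cdots\ell_r^{-p_r}, \tag{11}$$

where $P$ is a polynomial. Let $d$ be the degree of $P$ in $y$, with $d=0$ if $P$ does not depend on $y$. Put $\Pi=\ell_1\cdots\ell_r$. A sum (1) with integer exponents has the form (11) with $d\le2$. The following procedure applies when $d\le2$ or $d$ is odd.

**Step 0.** Compute the coordinates $(t,y)$ and $d$. If $d=0$, delete $y$ and go to step 3. If $d\in\{1,2\}$, go to step 1. Otherwise go to step 2.

**Step 1.** Form the polynomial matrix $\widetilde L=\Pi^2W^{-1}L$ and expand $\det(\zeta I+\widetilde L)=\sum_je_j(t,\tau,\sigma)\zeta^j$. Stop: $f$ is pseudoconvex if and only if

$$\forall t\in\Omega\ \ \forall\tau\in\mathbb R^k\ \ \exists\sigma\in\mathbb R:\quad e_j(t,\tau,\sigma)\ge0\ \text{ for all }j.$$

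**Step 2.** Compute the subspace $U=\{u:u^T\nabla_yP\equiv0\}$. If $\dim U<m-1$, Stop: $f$ is not pseudoconvex. Otherwise change the coordinates $y$ linearly so that $P$ depends only on $(t,y_1)$, delete the other variables and go to step 3.

**Step 3.** Form the polynomial map $V=\Pi W^{-1}\nabla f$ in the remaining variables. Stop: $f$ is pseudoconvex if and only if, for all $x,\bar x$ in the reduced domain,

$$V(x)^T(\bar x-x)\ge0\ \Longrightarrow\ V(\bar x)^T(\bar x-x)\ge0.$$

**Theorem 5.1** *Fix bounds on the rank $k$ and on the total degree of $P$. If $d\le2$ or $d$ is odd, the procedure decides the pseudoconvexity of (11) on $S$ in time polynomial in the bit size of the input. In particular, this applies to $P/\ell^p$ with $\deg P\le3$, and to sums of a fixed number of ratios $q_i/\ell_i^2$, in any number of variables.*

**Proof.** A symmetric matrix $C$ is positive semidefinite exactly when all the coefficients of $\det(\zeta I+C)$ are nonnegative. So step 1 is correct by Theorem 4.1. Step 2 is correct by Corollary 3.1. Step 3 is correct by Theorem 2.1, since $V$ is a positive multiple of $\nabla f$.

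As $\deg P$ is bounded, the changes of coordinates and the linear system defining $U$ take polynomial time. The entries of $\widetilde L$ and $V$ are polynomials in a bounded number of variables, of polynomially bounded degree and bit size. The determinant can therefore be computed in polynomial time by interpolation.

The sentences in steps 1 and 3 have at most $2k+2$ real variables. A first-order sentence over the reals with a bounded number of variables can be decided in time polynomial in its length, degrees and coefficient bit sizes [13]. ∎

All the remaining values of $d$ are hard, even with one denominator and exponent two. The reduction adapts those of [1].

**Theorem 5.2** *Fix an even $d\ge4$ and $p\in[0,4]$. It is NP-hard to decide whether $P/\ell^p$ is pseudoconvex on $\{\ell>0\}$, where $P$ has total degree $d$ and degree $d$ in $y$.*

**Proof.** Given a quartic form $\Phi(u)$, put $y=(u,w)$ with $w\in\mathbb R$, and let $P=\Phi(u)+w^d$ and $f=P/t^p$. By Theorem 2.2, it suffices to show that $f$ is pseudoconvex exactly when $\Phi$ is convex.

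If $f$ is pseudoconvex, so is $\Phi=f(1,\cdot,0)$. The origin is a critical point of $\Phi$, so $\Phi\ge0$. Then $\Phi^{1/4}$ is the gauge of the convex set $\{\Phi\le1\}$. Hence $\Phi^{1/4}$ is convex, and so is $\Phi$.

If $\Phi$ is convex, the same argument shows that $\Phi^{1/4}$ is convex. So is $P^{1/4}$, which is the $4$-norm of the pair of nonnegative convex functions $(\Phi^{1/4},|w|^{d/4})$. Since $t^{p/4}$ is concave, the sets $\{P^{1/4}\le\gamma t^{p/4}\}$, $\gamma\geq0$, are convex, and $f$ is quasiconvex. At a critical point we have $w=0$ and, by Euler's identity, $\Phi(u)=0$. Such a point is a global minimum, and Theorem 2.1 applies. ∎

**Remark 5.1** Without a bound on $k$ the problem is NP-hard already for $d=1$. Indeed, the lower level sets show that $y+\Phi(t)$ is pseudoconvex on $\{t_i+1>0,\ i=1,\dots,k\}$ exactly when $\Phi$ is convex there. By homogeneity, this means that $\Phi$ is convex on $\mathbb R^k$.

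In the following examples the multipliers can be computed by hand. We take $\tau=t$.

**Example 5.1** Consider $f(t,y)=(y^2+t)/\sqrt t$, $t>0$. By (9) and (10), its multipliers are the numbers $\sigma\in[\frac14,\frac{1+\sqrt3}4]$, so $f$ is pseudoconvex. An affine function which is positive on the halfplane has the form $\lambda=\alpha+\beta t$, and $\lambda'/\lambda=\beta t/(\alpha+\beta t)$ tends to $0$ or $1$ as $t\to\infty$. By Remark 4.2, no Charnes-Cooper transformation makes $f$ convex.

**Example 5.2** Consider

$$f(t,y_1,y_2)=\frac{y_1^2}{t^{1-\alpha}}+\frac{y_2^2}{t^{1+\beta}},\qquad t>0,\quad \alpha,\beta\in[0,1].$$

Each ratio is pseudoconvex. By (9), $\sigma$ is a multiplier of the sum exactly when

$$|2\sigma-1+\alpha|\le\sqrt{1-\alpha^2},\qquad|2\sigma-1-\beta|\le\sqrt{1-\beta^2}.$$

These intervals meet exactly when $\alpha+\beta\le\sqrt{1-\alpha^2}+\sqrt{1-\beta^2}$. Hence $f$ is pseudoconvex if and only if $\alpha^2+\beta^2\le1$.

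## 6 Special cases

For two further classes the criterion leads to canonical forms. As in [5, 7], we use Charnes-Cooper transformations. They are diffeomorphisms which map segments onto segments, so they preserve pseudoconvexity. The first class contains those of both [7] and the cube case of [8].

**Theorem 6.1** *Let $\deg P\le3$ and let $\ell$ be a nonconstant affine function. Then $f=P/\ell^3$ is pseudoconvex on $S=\{\ell>0\}$ if and only if one of the following conditions holds:*

*i) $f=\gamma/\ell^3+q/\ell^2$, where $\gamma\ge0$ and $q$ is quadratic and nonnegative on $\{\ell=0\}$;*

*ii) $f=\psi(\lambda/\ell)$, where $\lambda$ is affine and not a multiple of $\ell$, and $\psi$ is a polynomial of degree at most three which is pseudoconvex on the interval $(\lambda/\ell)(S)$.*

**Proof.** Take $t=\ell$. The transformation $(t,y)\mapsto(1/t,y/t)$ is an involution of $S$. It turns $f$ into the polynomial $G=t^3P(1/t,y/t)$, of degree at most three.

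For quadratic $q$, the homogeneous part of degree two of $t^2q(1/t,y/t)$ is $t^2q(0,y/t)$. So i) says that $G$ is the sum of $\gamma t^3$, $\gamma\ge0$, and a convex quadratic function. Condition ii) says that $G$ is a pseudoconvex function of one nonconstant affine function. Both conditions are thus sufficient.

Conversely, let $G$ be pseudoconvex, of degree $d$ in $y$. If $d=0$, then ii) holds.

Let $d\in\{1,2\}$, and apply Lemma 3.3 to $G$. In case i) of that lemma, $\rho$ is positive and concave on $(0,\infty)$, hence nondecreasing. So the polynomial $g$ is bounded as $t\to\infty$, and is constant. In case ii), both $h$ and $1/h$ are polynomials, so $h$ is constant. In either case the only multiplier is $0$, and $G$ is convex on $S$ by (4).

The Hessian of $G$ is then affine in $(t,y)$ and positive semidefinite for all $y$, so it does not depend on $y$. Hence $G$ is the sum of $\gamma t^3$ and a quadratic function. Letting $t\to0$ and $t\to\infty$ in the Hessian gives i).

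Let $d=3$. By Corollary 3.1, $G$ depends only on $t$ and one linear form in $y$. After scaling this form and adding to it an affine function of $t$, we obtain

$$G=s^3+\beta(t)s+c(t),\qquad t>0,\ s\in\mathbb R,$$

with polynomials $\beta,c$. Take $\tau=1$. The first derivative of $G$ vanishes in the direction $(G_s,-G_t)$, so the second derivative in this direction is nonnegative. It equals

$$\begin{aligned}E&=G_{tt}G_s^2-2G_{ts}G_tG_s+G_{ss}G_t^2\\&=(\beta''s+c'')(3s^2+\beta)^2+2(\beta's+c')(3c's-\beta\beta').\end{aligned}$$

The coefficient of $s^5$ must vanish, so $\beta''=0$. Suppose that $e=\deg c\ge2$. For $s=-\sqrt t$ and $t\to\infty$ we get $E=-6\sqrt t\,c'^2+O(t^e)$, which is eventually negative because $2e-\frac32>e$. Hence $\beta'$ and $c'$ are constants, and

$$(\beta's+c')(3c's-\beta\beta')\ge0\qquad\text{for all }s\in\mathbb R,\ t>0.$$

If $\beta'\neq0$, the second factor must vanish at $s=-c'/\beta'$. This gives $3c'^2+\beta(t)\beta'^2=0$ for all $t>0$, which is impossible since $\beta$ is not constant. So $\beta'=0$, and then $c'=0$. Thus $G$ depends only on $s$, and ii) holds. ∎

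The second class consists of sums of linear fractional functions. Sums of two such ratios were studied in [5].

**Theorem 6.2** *Let $b_1,\dots,b_r$ be linearly independent and put $\ell_0=1$. Let $f=\sum_{i=0}^r\mu_i/\ell_i$, with $\mu_i$ affine, be nondegenerate. Then $f$ is pseudoconvex on $S$ if and only if*

$$f=\frac{\mu}{\ell_j}+\sum_{i\ne j}\gamma_i\frac{\ell_j}{\ell_i}$$

*for some $j\in\{0,\dots,r\}$, some affine $\mu$ and some numbers $\gamma_i\ge0$.*

**Proof.** Take $t_i=\ell_i$ and use homogeneous coordinates $(t_0:t_1:\dots:t_r:y)$. Interchanging $t_0$ and $t_j$ is a Charnes-Cooper transformation of $S$ onto itself, and it preserves the class under consideration. For $j=0$ the displayed function is convex, so the condition is sufficient for every $j$.

Conversely, let $f$ be pseudoconvex. Here $A=0$ and $a=\sum_ia_i/t_i$, with $t_0=1$ and vectors $a_i$ not all zero. Choose $u$ not orthogonal to any nonzero $a_i$. After homogenization, Lemma 3.3 gives a linear form $\Lambda$ such that

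$$\Lambda(t_0,\dots,t_r)\sum_{i=0}^r\frac{a_i^Tu}{t_i}=1.$$

Each $t_i$ with $a_i\ne0$ must divide $\Lambda$, so exactly one $a_j$ is nonzero. We may assume that $j=0$. Then the only multiplier is $0$, and $f$ is convex.

For $i\geq1$ the function $\mu_i$ depends only on $t$. After moving a constant into $\mu_0$, we may assume that it does not involve $t_i$. For $l\geq1$, $l\ne i$, let $t_i\to0$ with the other variables fixed. We have

$$f_{t_it_i}=\frac{2\mu_i}{t_i^3},\qquad f_{t_lt_l}=O(1),\qquad f_{t_it_l}=-\frac{\partial\mu_i/\partial t_l}{t_i^2}+O(1).$$

The inequality $f_{t_it_l}^2\le f_{t_it_i}f_{t_lt_l}$ forces $\partial\mu_i/\partial t_l=0$. So $\mu_i$ is a constant $\gamma_i$, and $f_{t_it_i}\ge0$ gives $\gamma_i\ge0$. ∎

## 7 Pseudolinearity of the function $f$

Pseudolinear single ratios are studied in [7, 12]. In the nondegenerate case, further ratios and other exponents produce only linear fractional functions.

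**Theorem 7.1** *A nondegenerate function of the form (2) is pseudolinear on $S$ if and only if $f=\mu(t,y)/\lambda(t)$, where $\mu$ and $\lambda$ are affine and $\lambda$ has no zero in $\Omega$.*

**Proof.** Along a line, the derivative of $\mu/\lambda$ is a constant divided by $\lambda^2$, so $\mu/\lambda$ is pseudolinear.

Conversely, let $f$ be pseudolinear. Remark 2.1, applied to $f$ and $-f$, gives $A\equiv0$. Choose $u$ with $a^Tu\not\equiv0$. By Theorem 4.1 and Lemma 3.3, $\lambda=1/(a^Tu)$ is affine and without zeros, and $\lambda'/\lambda$ is the multiplier of both $f$ and $-f$. Hence (4) holds with equality, that is, $(\lambda\varphi)''=0$ along every line. Therefore $\lambda f$ is affine. ∎
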